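# How Close to Maximal Must the Improvement Be? A Threshold at One Half for SMO with Structured Output Spaces

Claude

*Autonomous unpublished manuscript*

Research report, January 2027

## Abstract

Franc and Hlaváč train structural support vector machines by changing two dual variables at a time, chosen so that the improvement is nearly maximal. This report asks how near it has to be. Suppose that every update attains a fraction $p$ of the maximal improvement. One might expect to lose a factor $1/p$ in speed. We show that, when the output space is unrestricted, $p$ determines the exponent of convergence. For $p>1/2$, precision $\varepsilon$ is reached from a vertex in $O(1/\varepsilon)$ updates, whatever the number of outputs, and this is optimal. For $1/4\le p\le 1/2$, the worst-case number of updates is $\varepsilon^{-(1-p)/p+o(1)}$. The threshold $1/2$ is therefore sharp. The first result also covers the cheaper selection strategy of Franc and Hlaváč.

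## 1 Introduction

The dual of a structural support vector machine (SVM) has $n=m|\mathcal Y|$ variables, where $m$ is the number of examples and the output space $\mathcal Y$ is usually exponentially large. Franc and Hlaváč [4] solve it by sequential minimal optimization (SMO). They take the variable with the largest gradient and pair it with the variable giving the largest exact improvement. They report that this does nearly as well as a search over all pairs. Their bound on the number of updates is proportional to $n/\varepsilon^2$. Its proof assumes that emptying a variable reduces the number of non-zero variables, which fails if the receiving variable was zero.

Such *swaps* remain the main obstacle in the analysis of two-variable methods. The $1/\varepsilon$ bounds of Hush et al. [6], List and Simon [9] and Beck [1] grow with $n$. Glasmachers and Igel [5] prove convergence of a maximum-gain rule. For the pairwise Frank–Wolfe method, Lacoste-Julien and Jaggi [7] bound the swaps by a factorial of $n$, and Osokin et al. [11] note that this analysis does not readily extend to several examples. Other work changes the algorithm. It uses Frank–Wolfe steps, which rescale all variables of a block [8, 10, 15], caps the number of swaps [12], or updates more than two variables [13]. We know of no published $O(1/\varepsilon)$ bound independent of $n$ for pure SMO on this task.

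We prove such a bound and determine how accurate the selection must be to retain it. Let $C$ be the regularization constant, $R$ the diameter of the features, and $K=C^2R^2/\varepsilon$. For $m=1$, apart from a term logarithmic in the initial error, the results are as follows.

| Guaranteed fraction of the improvement | Worst-case number of updates |
|---|---|
| $1/2<p\le1$ | $\Theta(K)$ |
| $1/4\le p\le1/2$ | $K^{(1-p)/p+o(1)}$ |
| $0<p<1/4$ | between $K^{3-o(1)}$ and $K^{(1-p)/p+o(1)}$ |

Section 3 proves the upper bounds for every $m$. Its main step shows that, roughly, at most a fraction $1-p$ of the updates can enlarge the support. Section 4 constructs runs attaining this fraction. Selection up to a constant factor comes from Temlyakov's weak greedy algorithms [14], where the factor also enters the exponent of the upper bounds. That setting has no non-negativity constraints and no swaps.

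### Used notation

The dot product is $\langle\cdot,\cdot\rangle$. The symbol $[\![\cdot]\!]$ is the indicator of a statement. For a set $\mathcal T$ of indices, $\alpha(\mathcal T)=\sum_{i\in\mathcal T}\alpha_i$. We call $\alpha_i$ the *mass* of variable $i$.

## 2 The QP task and approximate selection

Let the indices be partitioned into blocks $\mathcal I_1,\dots,\mathcal I_m$. Both margin and slack re-scaling lead to the quadratic programming (QP) task of maximizing

$$Q(\alpha)=\langle b,\alpha\rangle-\tfrac12\Big\|\sum_i\alpha_iz_i\Big\|^2\quad\text{subject to}\quad\alpha\ge0,\quad\alpha(\mathcal I_k)=\frac Cm\ \ \forall k. \tag{1}$$

Let $Q^*$ be the maximum, and let $R$ be the largest distance $\|z_i-z_j\|$ within a block. A *vertex* has one non-zero variable per block. The usual initial point, corresponding to the parameter vector $w=0$, is a vertex.

Write $g=\nabla Q(\alpha)$. Choose a maximizer $u_k$ of $g$ in each block, and put $\delta_v=g_{u_k}-g_v\ge0$ for $v\in\mathcal I_k$. By concavity, every feasible $\alpha'$ satisfies

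$$Q(\alpha')-Q(\alpha)\le\sum_v(\alpha_v-\alpha'_v)\delta_v. \tag{2}$$

The duality gap is $\sum_v\alpha_v\delta_v$, and it bounds $Q^*-Q(\alpha)$.

An *update* moves mass from a source $v$ to a target $u$ in the same block, using exact line search. Its improvement is

$$\Delta(u,v)=\max_{0\le y\le\alpha_v}\Big(y(g_u-g_v)-\tfrac12y^2\|z_u-z_v\|^2\Big). \tag{3}$$

Let $\Delta_{\max}$ be the largest improvement over all pairs. Let

$$\Delta_{FH}=\max_k\max_{v\in\mathcal I_k}\Delta(u_k,v)\le\Delta_{\max}$$

be the largest improvement found by the strategy of [4].

A run is *$p$-greedy* if every update improves $Q$ by at least $p\Delta_{FH}$. It is *strongly $p$-greedy* if every update improves $Q$ by at least $p\Delta_{\max}$. We prove the upper bound for the first notion and the lower bound for the second, so both bounds hold for both notions.

## 3 Upper bound

In the proofs of this section we rescale $\alpha$ and $Q$ so that $C=R=1$. All runs start at a vertex.

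### 3.1 Growth of the support

Fix $\kappa,\omega\in(0,1)$. For integers $j$, define

$$y_j=\frac{\omega^{j/2}}m,\qquad\theta_j=\frac{y_j^2}{2\kappa},\qquad X_j=\frac2{y_j}.$$

We consider runs divided into consecutive, possibly empty, *phases* with the following property.

**(P)** At the start of phase $j$ we have $\Delta_{FH}\le\theta_j$. Every update in phase $j$ improves $Q$ by more than $\kappa\theta_j$.

The first phase has the largest index $j\le0$ for which $\Delta_{FH}\le\theta_j$ holds initially. A $p$-greedy run has property (P) with $\kappa=p\omega$: start phase $j$ the first time that $\Delta_{FH}\le\theta_j$.

Let $L_j$ be the length of phase $j$, which is finite because $Q$ is bounded. Let $s_j$ be the number of non-zero variables at its start.

**Lemma 3.1** *Under (P), the duality gap at the start of phase $j$ is at most $\theta_j(s_j+X_j)$, and*

$$s_{j+1}-s_j\le(1-\kappa)L_j+X_j. \tag{4}$$

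PROOF: Let $\alpha$ and $\alpha'$ be the points at the start and the end of the phase. By (3), at $\alpha$ we have $y\delta_v\le\theta_j+y^2/2$ whenever $0\le y\le\alpha_v$. Take $y=\min(\alpha_v,y_j)$. Since $\theta_j/y_j+y_j/2\le\theta_jX_j$, we obtain

$$\alpha_v\delta_v\le\theta_j\big([\![0<\alpha_v\le y_j]\!]+X_j\alpha_v\big). \tag{5}$$

Summing over $v$ bounds the gap.

An update that moves mass $y$ without emptying its source stops at a stationary point of (3), so it improves $Q$ by at most $y^2/2$. Therefore every update of this phase that moves at most $y_j$ empties its source.

Let $\mathcal V=\{v:\alpha'_v<\alpha_v\le y_j\}$. For $v\in\mathcal V$, consider the first update of the phase involving $v$. Either $v$ is its source and is emptied, or $v$ is its target and is already non-zero. Each update changes the size of the support by

$$1-[\![\text{source emptied}]\!]-[\![\text{target already non-zero}]\!].$$

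Hence $|\mathcal V|\le L_j-(s_{j+1}-s_j)$. On the other hand, (2) and (5) give

$$\kappa\theta_jL_j\le Q(\alpha')-Q(\alpha)\le\sum_{v:\,\alpha'_v<\alpha_v}\alpha_v\delta_v\le\theta_j(|\mathcal V|+X_j).$$

Together these inequalities give (4). ∎

### 3.2 Number of updates

**Theorem 3.1** *Let $h=(Q^*-Q(\alpha^{(0)}))/(C^2R^2)$. If $p>1/2$, put $\rho=1$. Otherwise fix any $\rho>(1-p)/p$. Every $p$-greedy run from a vertex reaches duality gap at most $\varepsilon$ within*

$$O\big(m\log(2+mh)+m(K/m)^\rho\big)$$

*updates. The implied constant depends only on $p$ and $\rho$.*

PROOF: Assume (P) with $\kappa\ne1/2$. The improvement still to come is bounded by the gap. Thus Lemma 3.1 gives

$$\kappa e_j\le s_j+X_j,\qquad\text{where}\quad e_j=\sum_{i\ge j}\omega^{i-j}L_i. \tag{6}$$

For $j<0$ we have $y_j>1/m$, so every update empties its source. Hence $s_j=m$ and $L_j\le e_j\le3m/\kappa$ for all $j\le0$. Initially $\Delta_{FH}\le h$, so there are $O(\log(2+mh))$ phases with negative index. They account for the first term of the bound.

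For $j\ge0$, put

$$T_j=\sum_{i=0}^{j-1}L_i,\qquad\Phi_j=T_j+e_j,\qquad Y_j=m+\sum_{i=0}^jX_i=O(m\omega^{-j/2}).$$

Inequalities (4) and (6) give $\kappa e_j\le(1-\kappa)T_j+Y_j$, that is, $e_j\le(1-\kappa)\Phi_j+Y_j$. Also $e_{j-1}=L_{j-1}+\omega e_j$, so $\Phi_j-\Phi_{j-1}=(1-\omega)e_j$. Using Bernoulli's inequality, we get

$$\omega^{1-\kappa}\Phi_j\le\big(1-(1-\kappa)(1-\omega)\big)\Phi_j\le\Phi_{j-1}+Y_j.$$

Let $\nu=\max(1/2,1-\kappa)$. Since $\Phi_0=O(m)$ and $\kappa\ne1/2$, summing a geometric series yields $T_j\le\Phi_j=O(m\omega^{-\nu j})$. The gap at the start of phase $j$ is then at most

$$\theta_j(m+T_j+X_j)=O(\omega^{(1-\nu)j}/m).$$

For the first $j\ge0$ that makes this bound at most $\varepsilon$,

$$T_j=O\big(m(1+K/m)^{\nu/(1-\nu)}\big).$$

It remains to choose $\omega$, with $\kappa=p\omega$. If $p>1/2$, choose it so that $\kappa>1/2$, giving $\nu/(1-\nu)=1$. Otherwise choose it so that $(1-\kappa)/\kappa\le\rho$. ∎

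The order $K$ is optimal by the standard sparsity argument [3]. Take $m=C=1$, $b=0$ and $2(t+1)$ orthonormal vectors $z_i$. After $t$ updates the support has at most $t+1$ elements, so the error is at least $1/(4(t+1))$.

The proof of Theorem 3.1 also works for any differentiable concave objective whose derivative along each pair direction is $R^2$-Lipschitz.

### 3.3 Application to learning structural SVM classifiers

For $m=1$, Algorithm 1 of [4] is $1$-greedy, so the theorem applies to it unchanged. For $m>1$, that algorithm visits the blocks cyclically and tests their duality gaps. We make no claim about this version. Either of the following changes gives $O(m\log(2+mh)+K)$ updates.

1. Update the block with the largest improvement. This costs $O(n)$ operations, as does the gradient update already performed in [4].
2. Keep the cyclic order, but accept an update only if its improvement exceeds $\theta_{j+1}$ (in the normalized units). Increase $j$ after a pass without an update. Then (P) holds with $\kappa=\omega$, and we may take $\omega=2/3$.

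The second version uses a decreasing threshold, as in the lazy methods of [2]. It may also accept any sufficiently good pair among the stored constraints. It needs only the usual loss-augmented recognition procedure, and stores at most one new constraint per update. Our bound counts updates, and finding one may take up to a full pass of recognition calls.

## 4 Lower bound

**Theorem 4.1** *Let $0<p<1/2$ and $\max\{1/3,\,p/(1-p)\}<a<1$. There is $c_0>0$ such that, for every $T\ge1$, some task (1) with $m=1$ has a strongly $p$-greedy run from a vertex with*

$$Q^*-Q(\alpha^{(T)})\ge c_0\,C^2R^2\,T^{-a}.$$

*The task can be chosen to be a margin re-scaled SVM started at $w=0$.*

Letting $a$ decrease to its lower limit gives the remaining lower bounds in the table. The proof occupies this section. We first prescribe the moves, and then build an objective for which they form a strongly $p$-greedy run.

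The idea is as follows. Heavy *packets* of mass travel through new variables, leaving light *crumbs* behind. The remaining error is spread almost evenly over the crumbs, so that no pair offers much. Each crumb offers about $(1+1/a)\gamma$, but its scheduled move gains only $\gamma$. The difference pays for $1/a$ moves of packets, each of which gains $\gamma$ and creates another crumb.

### 4.1 The schedule

Set $C=1$. Fix a small $\eta>0$, and then sufficiently large integers $J$ and $r$. Put $q=(1+1/a)^{1/r}$ and $\zeta=(3a-1)/20$. The index $k$ now denotes a *stage*. With $M=q^k$, define

$$\gamma_k=M^{-1-a},\qquad\mu_k=M^{-1-\zeta},\qquad\sigma_k=M^{a-2\zeta},$$

$$P_k=\lceil M^{(1-a)/2+\zeta}\rceil,\qquad N_k=3\lceil M/(3P_k)\rceil,\qquad A_k=N_kP_k,\qquad x_k=\eta P_k\mu_k.$$

Constants in $O(\eta)$ depend only on $a$. Other asymptotic notation refers to $k\to\infty$ with $\eta,J,r$ fixed. Omitting the index, we have

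$$A\sim M,\quad x\asymp\sqrt\gamma,\quad\mu=o(x),\quad\sigma\gamma/\mu=o(1),\quad P=o(N),\quad\sigma^2\gamma N\to\infty. \tag{7}$$

The last relation is where $a>1/3$ is needed. Each parameter changes by a factor $1+O(\eta)$ between consecutive stages.

Variable $0$, the *reservoir*, initially holds all mass. Every move goes to a variable not used before, so the variables form a tree rooted at $0$. *Cohort $k$* consists of $N_k$ packets, each making the following moves.

- In stage $k-1$, a *launch* moves mass $x+P\mu$ from the reservoir to a variable $v_0$.
- In stage $k$, there are $P$ *hops* $v_0\to v_1\to\dots\to v_P$. Each leaves a crumb of mass $\mu$ behind.
- In stage $k+1$, a *landing* moves the remaining mass $x$ to a *terminal* variable.

Each crumb of cohort $k$ is moved whole, by a *swap*, in stages $k+r,k+2r,\dots,k+Jr$ and $k+Jr+1$. The sources of its first $J$ swaps are *storage* variables. The last swap goes from a *relay* variable to a terminal one.

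The number of swaps from storage variables in stage $k$, and the number of all swaps, are

$$S'_k=\sum_{i=1}^JA_{k-ir},\qquad S_k=S'_k+A_{k-Jr-1}.$$

Both equal $(a+O(\eta))A_k$, because $\sum_{i\ge1}q^{-ir}=a$.

A stage has $J+4$ classes of moves: launches, hops, landings, and the swaps of each cohort. Give the $i$-th of the $\ell$ moves in a class the time $i/\ell$, and execute the moves in order of time. Hops visit the packets cyclically. Cutting $(0,1]$ into $3P$ equal intervals divides the stage into *rounds*, each with $N/3$ hops.

We run two copies of this schedule, sharing only the reservoir. The first copy executes stage $k$, then the second does, then the first executes stage $k+1$, and so on. In any three consecutive rounds, a packet makes at most one launch or hop.

Starting the cohorts at a large index keeps the total launched mass below $1/4$. The estimates below concern sufficiently large $k$. The finitely many earlier stages are replaced in Section 4.5.

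### 4.2 Distribution of the remaining error

For each copy we define vectors $D^k$, which will approximate $-g$ during its stage $k$. The *value* of a variable $v$ in such a vector is $\mu D^k_v$, where $\mu$ is the crumb mass of its cohort. Put

$$V_k=\gamma_k\Big(1+\frac{A_k}{S_k}\Big),\qquad E_k=\sum_{j>k}S_jV_j,\qquad W_k=\frac{E_k}{\sum_{i=1}^{r-2}S'_{k+i}}.$$

Here $E_k\sim S_kV_k/(q^a-1)$, and the denominator of $W_k$ is asymptotic to $S'_k\,q(q^{r-2}-1)/(q-1)$. It follows that

$$V_k,\ W_k=(1+1/a+O(\eta))\gamma_k. \tag{8}$$

In $D^k$, give value $V_k$ to the storage variables emptied in stage $k$. Give value $W_k$ to those emptied in stages $k+1,\dots,k+r-2$. Give each $v_P$ the same value as $v_0,\dots,v_{P-1}$. All other non-relay variables have value zero.

Let $B_{k,j}$ be the contribution of the non-relay variables to $\langle D^k,\alpha\rangle$ at the end of stage $j$. Divide the value $E_j-B_{k,j}$ equally among the relays filled in stage $j$.

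Finally, define $D^\circ$ by dividing $E_j$ equally among these relays, for every $j$, and giving all other variables value zero. By construction,

$$\langle D^k-D^\circ,\alpha\rangle=0\quad\text{at the end of every stage.} \tag{9}$$

The difference $D^k-D^\circ$ has entries $O(\gamma_k/\mu_k)$ and involves only cohorts within $O(1)$ of $k$.

**Lemma 4.1** *The vector $D^k$ is non-negative. Every swap of stage $k$ goes from value $V_k$ to value $0$. Throughout stage $k$, packets occupy variables of value $0$, and crumbs occupy variables of value at most $\max(V_k,W_k)$.*

PROOF: We have $B_{k,k}=E_k$ and $B_{k,k-1}=E_k+S'_kV_k$. Thus relays filled in stage $k$ have value $0$, and those filled in stage $k-1$ have value $V_k$. Storage variables filled by swaps in stage $k$ are emptied in stage $k+r$, so they have value $0$. Packet variables have positive value only in cohorts up to $k-2$, which have already landed.

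It remains to show $B_{k,j}\le E_j$ for the other $j$. For $j>k+r-2$ the left side is zero. For $k<j\le k+r-2$, put $u=q^{j-k}$. Then

$$\frac{B_{k,j}}{E_k}\to1-\frac{u-1}{q^{r-2}-1}<1-a(u-1)\le u^{-a},\qquad\frac{E_j}{E_k}\to u^{-a}.$$

For $j\le k-2$, the quantity $B_{k,j}$ can exceed $B_{k,k-1}$ only through the mass $x$ in each unlanded packet of cohorts $j$ and $j+1$. The excess is $O(\eta)A_k\gamma_k$. For small $\eta$ it is covered by

$$E_j-B_{k,k-1}\ge S_{k-1}V_{k-1}\ge A_{k-1}\gamma_{k-1}.\qquad∎$$

### 4.3 The objective

A vector $f$ with $f_0=0$ is determined by its *increments* $y(f_u-f_v)$ on the scheduled moves, where $y$ is the mass moved from $v$ to $u$. The increment is exactly the change of $\langle f,\alpha\rangle$.

A *field* is a pair of vectors $(f,c)$. Its *clock* $c$ has equal increments summing to $1$ on the hops of one round, where the field is *switched on*. It has equal increments summing to $-1$ on the hops of a later round, where the field is *switched off*. Its other increments vanish. Thus $\varphi=\langle c,\alpha\rangle$ lies in $[0,1]$. We use two kinds of fields.

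- Each stage $k$ of each copy has a *slow* field $f=D^k-D^\circ$. It is switched on in the round preceding that stage, and off in the round preceding stage $k+1$ of the same copy.
- Each round has a *fast* field, switched on in the preceding round and off in the following one. Its vector $f$ has increment $-\gamma$ on every launch and hop of the round, with the $\gamma$ of the packet's cohort. The swaps of the round share the opposite total equally. All other increments vanish.

A swap in stage $k$ therefore has fast increment

$$(1+o(1))\gamma_kA_k/S_k=V_k-\gamma_k+o(\gamma_k). \tag{10}$$

For a packet, let $\mathcal T$ consist of $v_0$ and its descendants. Define

$$Q(\alpha)=\langle\beta-D^\circ,\alpha\rangle-\frac12\sum_{\text{fields}}\Big\langle\sigma f+\frac c\sigma,\alpha\Big\rangle^2-\frac12\sum_v\lambda_v\alpha_v^2-\sum_{\text{packets}}\frac\gamma2\Big(\frac{\alpha(\mathcal T)}{x+P\mu}-1\Big)^2. \tag{11}$$

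Each term uses the parameters of its own stage or cohort, and $D^\circ$ includes both copies.

We put $\lambda_0=0$. The numbers $\lambda_{v_0},\dots,\lambda_{v_P}$ are chosen in Lemma 4.3, and every other variable has $\lambda_v=\gamma/x^2$. For a terminal variable, $\beta_v$ is $\lambda_v$ times the mass it will receive. We put $\beta_{v_P}=-\eta\gamma/x$, and $\beta_v=0$ elsewhere. In the finitely many initial stages where these definitions do not apply, we omit the fields and use $\lambda_v=1$ and $D^\circ_v=0$.

Up to a constant, (11) has the form (1), with one coordinate of $z$ for each square.

**Lemma 4.2** *During stage $k$ of either copy, uniformly in $v$,*

$$g_v=-D_v-\sum_{\text{fast fields}}\varphi f_v+\beta_v-\lambda_v\alpha_v+\pi_v+o(x_k). \tag{12}$$

*Here $\pi_v=\gamma/(x+P\mu)$ on the set $\mathcal T$ of an unlaunched packet, and $\pi_v=0$ elsewhere. On the active copy, $D=D^k$. On a copy waiting between stages $j$ and $j+1$, $D$ is a convex combination of $D^j$ and $D^{j+1}$.*

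PROOF: For a field, let $e=\langle f,\alpha\rangle$. The increments of a slow field are constant on each class of a stage and have size $O(P\gamma)$. By (9) they sum to zero over the stage. The number of executed moves in each class is linear in time up to $O(1)$, so $e=O(P\gamma)$. The same argument within a round applies to a fast field.

At any time, only $O(1)$ fields have $e\ne0$ or $\varphi\ne0$, and they belong to stages within $O(1)$ of $k$. Such a field contributes to $-g_v$ the amount

$$\Big(\sigma f_v+\frac{c_v}\sigma\Big)\Big(\sigma e+\frac\varphi\sigma\Big)=\varphi f_v+\sigma^2f_ve+c_ve+\frac{c_v\varphi}{\sigma^2}.$$

We have $f_v=O(\gamma/\mu)$ and $c_v=O(1/(Nx))$. The last three terms are therefore

$$O\big((\sigma\gamma/\mu)^2x\big),\qquad O(xP/N),\qquad O\big(x/(\sigma^2\gamma N)\big).$$

All are $o(x)$ by (7). The main terms of the slow fields combine with $D^\circ$ to give $D$. ∎

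### 4.4 Improvements along the schedule

**Lemma 4.3** *The remaining $\lambda_v$ can be chosen so that every move in stage $k$ is an exact line search with improvement at least $(1-O(\eta))\gamma_k$.*

PROOF: Consider a launch or hop moving mass $y$ from $v$ to $u$. Choose $\lambda_u$ so that $g_u=g_v$ after the move. This is a recursion along the packet, since the fields do not depend on $\lambda$. By Lemmas 4.1 and 4.2,

$$\lambda_uy=\gamma/y+\beta_u+\lambda_v\mu+o(x).$$

As $\mu=o(y)$ and $y\asymp x\asymp\sqrt\gamma$, induction gives $\lambda_u=(1+O(\eta))\gamma/y^2$. The move ends at a stationary point, so its improvement is $\frac12y^2\|z_u-z_v\|^2$. For a hop, $\|z_u-z_v\|^2\ge\lambda_u+\lambda_v$. For a launch, the last sum in (11) supplies $\gamma/y^2$ in place of $\lambda_v$. Both cases give the claimed improvement.

After a landing, (12) gives $g_u-g_v=\eta\gamma/x+o(x)>0$. Exact line search therefore moves the whole mass, and improves $Q$ by at least $\frac12x^2(\lambda_u+\lambda_v)=(1-O(\eta))\gamma$.

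For a swap of mass $y$, Lemma 4.1 and (10) give $y(g_u-g_v)=\gamma_k+o(\gamma_k)$ both before and after the move. Again the whole mass is moved, and the improvement is $\gamma_k+o(\gamma_k)$. ∎

**Lemma 4.4** *Throughout stage $k$, $\Delta_{\max}\le(1+1/a+O(\eta))\gamma_k$.*

PROOF: For any variable $u$, at most one fast field contributes positively to $g_u$. The contribution is at most $\gamma/X$, where $X$ is the mass moved by the corresponding launch or hop. Hence $\max_ug_u=O(x)$.

*Sources holding recent crumbs.* Suppose that $v$ holds just a crumb, from a cohort at least $k-Jr-2$. Then $\alpha_v=O(\mu)$, and the improvement is at most $-\alpha_vg_v+o(\gamma)$. A fast field can lower $g_v$ only if $v$ was filled by a swap in this round or the previous one. In that case $D_v=0$, and (10) gives the bound. Otherwise the bound follows from Lemma 4.1 and (8).

*All other sources.* If $v$ holds an unlanded packet of mass $Y$, then

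$$g_v\ge-(1+O(\eta))\gamma/Y,\qquad\lambda_v=(1+O(\eta))\gamma/Y^2.$$

Any remaining source has $g_v\ge-o(x)$. If the target is the reservoir or belongs to a cohort below $k-1$, then $g_u\le o(x)$. Since $\lambda_u+\lambda_v$ is bounded away from zero, all $o(x)$ terms can be absorbed by an $\eta$-fraction of the quadratic term in (3), at a cost of $o(\gamma)$.

For a moved mass $y$, write

$$\psi(Z)=\gamma\Big(\frac yZ-\frac{y^2}{2Z^2}\Big)\le\frac\gamma2.$$

Up to factors $1+O(\eta)$ in the coefficients, the expression in (3) is bounded by the sum of the following terms. Each uses the parameters of the relevant cohort, whose index is at least $k-1$.

1. A source packet contributes $\psi(Y)$.
2. If the target's packet is unlaunched, the last sum in (11) contributes $\psi(x+P\mu)$.
3. A target other than an empty landing terminal contributes at most $\psi(Z)$. Here $Z$ is the arriving mass for $v_0,\dots,v_P$, and $Z=x$ otherwise. This uses $X\ge Z$.
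4. An empty landing terminal contributes $\psi(x)$, plus at most $y\gamma/X$ from a fast field.

The total is at most $(3/2+O(\eta))\gamma$ unless the extra term in item 4 is present. If that term comes from a launch, then $X\ge x/\eta$, and it is absorbed in $\psi(x)$.Suppose that it comes from a hop. Then item 2 is absent. Every unlanded packet satisfies

$$Y\le(1+O(\eta))X\qquad\text{or}\qquad Y\ge(1-O(\eta))x/\eta. \tag{13}$$

Indeed, packets outside the cohort currently hopping have their final or their initial mass. For that cohort, $Y=X+O(\mu)$ if the field belongs to the stage being executed. If the field belongs to the next stage executed, $X$ is almost an initial mass. If it belongs to the previous one, $Y$ is almost an initial mass.

In the first case of (13), $y\le Y$ bounds the total by $(\frac12+\frac12+1+O(\eta))\gamma$. In the second case, and for sources that are not packets, $g_u-g_v\le(2+O(\eta))\gamma/x$. The improvement is then at most $(g_u-g_v)^2/(2\lambda_u)\le(2+O(\eta))\gamma$. Since $2<1+1/a$, the lemma follows. ∎

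The hypothesis on $a$ says that $1+1/a<1/p$. For small $\eta$, Lemmas 4.3 and 4.4 show that the run is strongly $p$-greedy from some stage $k_0$ onward.

The numbers $b_v$ and the norms $\|z_v\|$ are uniformly bounded. The last two sums in (11) give each variable at most two bounded coordinates. Slow fields and swaps give it $O(1)$ coordinates of size $O(\sigma\gamma/\mu)$. Launches, hops and clocks give it $O(P)$ coordinates of size $O(\sigma\gamma/x)=o(1/P)$.

### 4.5 Starting from a vertex

Let $\alpha^\circ$ be the point at the start of stage $k_0$, with support $\{0\}\cup\mathcal U$. For $v\in\mathcal U$, let $\mathcal T_v$ consist of $v$ and its descendants through moves made from stage $k_0$ onward. Put $\xi_v=\alpha(\mathcal T_v)/\alpha^\circ_v$. All subsequent moves preserve $\xi_v=1$.

Add a variable $*$ that does not occur in (11), and put $\xi_*=2\alpha_*$. Subtract from $Q$ the penalty

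$$\Gamma\Big((\xi_*-1)^2+\sum_{v\in\mathcal U}\big(\xi_v-1-d_v(1-\xi_*)\big)^2\Big), \tag{14}$$

where $\Gamma$ is large. Starting with all mass in the reservoir, move $\alpha^\circ_v$ to each $v\in\mathcal U$ in turn. Then move $1/2$ to $*$.

Choose $d_v=-\alpha^\circ_vg_v/(2\Gamma)$, where $g_v$ is the gradient of (11) just after the move to $v$. Every one of these moves then ends at a stationary point.

Since $d_v=O(1/\Gamma)$, the new objective equals $-\Gamma\sum_{v\in\mathcal U\cup\{*\}}(\xi_v-1)^2+O(1)$, uniformly on the feasible set. Each prescribed move gains $\Gamma+O(1)$. No pair gains more than $\Gamma+O(1)$, because every $\xi_v$ is currently $0$ or $1$ and a pair increases at most one of them. These moves are thus strongly $p$-greedy for a sufficiently large constant $\Gamma$.

Afterwards, (14) and its gradient vanish along every scheduled move. The penalty can only reduce the improvements of other pairs, and Lemma 4.4 treats $*$ exactly like the reservoir.

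To obtain a margin re-scaled SVM, add a variable for the correct output, with $z=0$ and $b=0$. Add a large constant to all other $b_v$, making them positive losses. The first update moves all mass from the correct output to the reservoir. It is nearly maximal, and afterwards the correct output always has the smallest gradient.

Finally, given $T$, take the first $k\ge k_0$ by whose end $T$ updates have been made. Then $q^k=O(T)$. Delete all variables not used by the end of stage $k+1$, which only removes competing pairs. The resulting finite task has $R=O(1)$. Stage $k+1$ improves its objective by at least $A_{k+1}\gamma_{k+1}/2=\Omega(T^{-a})$. This proves Theorem 4.1. ∎

## 5 Conclusions

Selection by exact improvement gives SMO the optimal rate $O(1/\varepsilon)$ independently of the output space. Any guaranteed fraction of that improvement above one half retains this rate, and no fraction below one half does. For $p\ge1/4$, the worst-case exponent is exactly $\max\{1,(1-p)/p\}$.

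The lower bound chooses adversarially among the permitted pairs. It limits what an approximation guarantee can imply, and a particular heuristic may do better. We have not determined the exponent for $p<1/4$, nor whether $O(1/\varepsilon)$ holds at $p=1/2$ itself.
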